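# When the Largest Safe Set Is a Domain of Fixed-time Convergence: An Exact Test for Nonlinear Cascades under Input Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when every state that can be kept safe forever can also be steered safely to the origin within one fixed time. We answer this for single-input cascades of nonlinear scalar stages, under arbitrary interval constraints on the input and the output that contain zero in their interiors. The stages are monotonically coupled, have bounded first derivatives, and are not repelling at zero input. The answer is decided by one periodic orbit, the two-switch bang-bang oscillation that touches both output bounds, which is unique when it exists. A fixed time suffices if and only if this orbit does not exist, or its output reaches at least one of the bounds before the corresponding braking arc ends. Otherwise, no controller can bring the states of the orbit to the origin safely, even asymptotically. Scaling up both constraints by any factor greater than one restores a fixed time for all originally safe states. The positive statements assert the existence of inputs, and do not address continuity of a feedback law.

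## I. Introduction

Fixed-time stability requires a settling time that is bounded uniformly over the initial states [1]. Under input constraints, such a bound typically holds only on part of the state space. Garg and Panagou [2] estimate this domain with a Lyapunov inequality that contains a positive linear term, and use the inequality in a quadratic program (QP). Safety constraints are added in [3]. The paper [2] closes by asking how the largest domain of fixed-time convergence is related to the largest safe invariant set, as the input bounds and the convergence time vary. The basic question is whether the two sets coincide for some finite time. If they do not, a fixed deadline always costs some safe states, whatever the design method.

The same question underlies backup barrier functions, which certify safety by a finite-time maneuver to a terminal set [4]. For discrete-time linear systems, Liu and Ozay [5] study the convergence of backward reachable sets to the maximal invariant set, and show that it can take finitely or infinitely many steps. In continuous time, state-constrained time-optimal control has been studied in detail for integrator chains [6], [7]. The closest mathematical work also concerns these chains. Kolmogorov's comparison theorem [8], and the work of Schoenberg and Cavaretta on the half-line [9], show that the extremal functions with bounded values and bounded $n$-th derivative are splines that oscillate forever. We know of no earlier necessary and sufficient test for equality of the two sets in a class of nonlinear systems of arbitrary order.

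In this paper, we give such a test for the cascades described in Assumption 1 below. It holds for constraints of any size, and it reduces the question to two inequalities between times on one periodic orbit. It shows that the two sets always coincide for second-order cascades, and never coincide for order at least four if the output constraint is tight enough. For linear plants of this class with order at least four, at most two integrators and symmetric constraints, there is a sharp threshold: equality of the two sets is *lost* as the input bound grows.

Our sign counting comes from the Budan–Fourier theorem for splines [10] and the integer-valued Lyapunov functions of monotone systems [11]. Lemma 3 is a nonlinear form of Kolmogorov's theorem, and the periodic orbits are of the kind studied in relay control [12]. The main new step is Lemma 4, where a sign count for the costate replaces convex duality, which is not available for nonlinear dynamics.

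## II. Mathematical Preliminaries

**Notations**: We write $h(t\pm)$ for one-sided limits. The intervals $U=[u_-,u_+]$ and $Y=[y_-,y_+]$ contain $0$ in their interiors. Inputs are measurable and bounded.

Consider the cascade
$$\dot x_i=f_i(x_i,x_{i+1}),\quad i=1,\dots,n,\qquad x_{n+1}=u,\qquad y=x_1. \tag{1}$$

**Assumption 1.** The order is $n\ge2$, the functions $f_i$ are smooth on $\mathbb R^2$, and for some $a\ge1$,
$$|\partial_1f_i|\le a,\qquad 1/a\le\partial_2f_i\le a,\qquad s\,f_i(s,0)\le0\quad\text{for all }s.$$

This assumption is in force throughout, and it implies $f_i(0,0)=0$. It covers all linear plants without zeros whose poles are real and nonpositive. It also covers series connections of integrators and nonlinear lags, such as a mass with Lipschitz smooth friction driven through actuator dynamics.

A trajectory has *level* $\lambda$ if $u\in\lambda U$ almost everywhere and $y\in\lambda Y$. It is *safe* if it has level $1$. We compare two sets:

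- $K$, the set of initial states of safe trajectories on $[0,\infty)$;
- $D(T)$, the set of states that can be steered safely to the origin in time $T$.

Clearly $D(T)\subseteq K$, and any controller that safely meets the deadline $T$ has its domain inside $D(T)$. We write $D_\lambda(T)$ for the corresponding set at level $\lambda$.

We use three elementary facts.

**(F1)** The difference $z$ of two trajectories solves a *linear cascade*
$$\dot z_i=a_i(t)z_i+b_i(t)z_{i+1},\qquad |a_i|\le a,\quad 1/a\le b_i\le a, \tag{2}$$
where $z_{n+1}$ is the difference of the inputs. In particular, every trajectory solves such a system. The derivative of the *weighted* component $z_ie^{-\int a_i}$ has the sign of $z_{i+1}$.

**(F2)** Solving (1) successively for $x_{i+1}$ gives a diffeomorphism between $x$ and $(y,\dots,y^{(n-1)})$, and expresses $u$ smoothly through $(y,\dots,y^{(n)})$. Polynomial interpolation of $y$ then shows that $D(1)$ is a neighborhood of the origin, and that every bounded set lies in some $D_\Lambda(1)$.

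**(F3)** On every unit interval, $\sup|x|\le C(\sup|y|+\operatorname{ess\,sup}|u|)$. Otherwise, normalized solutions of (2) would converge uniformly, with the coefficients converging weakly*, to a nonzero solution with $z_1\equiv0$. This is impossible because $b_i\ge1/a$.

By (F3), $K$ is bounded, and trajectories of bounded level have locally uniformly convergent subsequences. The limits are trajectories of the limiting level, since the sets $f_n(x_n,\lambda U)$ are intervals.

Next, we record the sign count used in the proofs.

**Lemma 1.** *Let $z$ solve (2), with any order $n\ge1$. Let $\varphi$ be an integer-valued nondecreasing step function with unit jumps, finitely many on each bounded interval.*

*(i) If $(-1)^\varphi z_{n+1}\ge0$ a.e., then on any interval the number of sign changes of $z_1$ is at most $n$ plus the number of jumps of $\varphi$.*

*(ii) If $(-1)^\varphi z_{n+1}>0$ a.e., then $z_1,\dots,z_n$ have finitely many zeros on bounded intervals. Away from these zeros and the jumps of $\varphi$, define the **phases***
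$$P_{n+1}=\varphi,\qquad P_i=\begin{cases}P_{i+1},& z_iz_{i+1}>0,\\ P_{i+1}-1,& z_iz_{i+1}<0.\end{cases}$$
*Then $\operatorname{sgn}z_i=(-1)^{P_i}$, each $P_i$ is nondecreasing, and at every zero $r$ of $z_i$,*
$$P_i(r-)=P_{i+1}(r-)-1,\qquad P_i(r+)=P_{i+1}(r+). \tag{3}$$

*Proof.* Part (i) is Rolle's theorem for the weighted components.

For (ii), use downward induction on $i$. The weighted $z_i$ is strictly monotone between sign changes of $z_{i+1}$, so it has finitely many zeros. Just before a zero, $z_i$ and $z_{i+1}$ have opposite signs, and just after it they have the same sign. This gives (3), so $P_i$ increases there. At any other time, the jump of $P_i$ is even and at least $-1$, hence nonnegative. ∎

Note that $\varphi-P_1$ is the number of sign changes in $(z_1,\dots,z_{n+1})$. We write $P_i^z$ when the solution needs to be specified, and call a time *regular* if the phases are defined there.

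A trajectory of level $\lambda$ is *bang-bang* if its input takes only the two endpoint values of $\lambda U$, with finitely many switches on bounded intervals. We then let $\varphi$ count the switches, with $\operatorname{sgn}u=(-1)^\varphi$, and call the interval where $\varphi=k$ *arc $k$*. The endpoints of $\lambda Y$ are the *walls*. A *contact* is a time at which $y$ is on a wall. A *crossing* is an interval between consecutive contacts on opposite walls.

## III. Main Results

**Relay oscillations**: A *relay oscillation* is a safe periodic bang-bang trajectory with two switches per period whose output touches both walls.

**Lemma 2.** *In a relay oscillation, each $x_i$ takes both signs and has exactly one maximum and one minimum per period, with $\dot x_i\neq0$ between them. The extremal times can be labeled $t_i^k$, $k\in\mathbb Z$, with maxima for even $k$, so that $t_n^k$ is the end of arc $k$ and*
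$$t_{i+1}^k<t_i^k<t_{i+1}^{k+1},\qquad i<n. \tag{4}$$
*Moreover, $x$ never vanishes, $P_i^x$ jumps only at zeros of $x_i$, and $P_i^x(t_i^k)=k$.*

The proof is in Appendix A. Arc $k$ pushes the output toward a wall, and arc $k+1$ brakes. The resulting peak travels through the cascade and reaches the wall at time $t_1^k$. We call the oscillation **late** if, at both walls, the peak does not arrive before the braking arc ends:
$$t_1^k\ge t_n^{k+1},\qquad k=0,1. \tag{5}$$
Equivalently, $\varphi(t_1^k+)\ge k+2$ for all $k$.

We need two more lemmas before the main theorem. A safe bang-bang trajectory on $\mathbb R$ is *taut* if it has the following properties:

- $\dot y$ has finitely many zeros on bounded intervals;
- contacts occur at arbitrarily large positive and negative times;
- the number of switches in $[0,t]$, minus the number of crossings, is bounded above for $t\ge0$.

Relay oscillations are taut. A pair $(x,\gamma)$ of trajectories on $\mathbb R$ is *recurrent* if $(x,\gamma)(\cdot+\tau_\nu)\to(x,\gamma)$ locally uniformly for some $\tau_\nu\to\infty$. All these notions apply equally to other constraint intervals.

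**Lemma 3.** *Let $x$ be taut, let $\gamma$ be a safe trajectory on $\mathbb R$ whose contacts form a null set, and let $(x,\gamma)$ be recurrent.*

*(i) If $t$ is inside an upward crossing of $x$ and $\gamma_1(t')=y(t)$, then $\dot\gamma_1(t')\le\dot y(t)$. In a downward crossing, the reverse inequality holds.*

*(ii) The trajectory $x$ is a relay oscillation, and it is the only one up to a time shift.*

**Lemma 4.** *There are constants $\Lambda,H$ with the following property. Let $L\ge1$, and let $\gamma$ be safe on $[0,\infty)$ with $\gamma(0)\notin D(L)$. The least level $\lambda$ at which $\gamma(0)$ can be steered to the origin in time $L$ exists and lies in $(1,\Lambda]$. A trajectory $x$ attaining it is bang-bang, and:*

*(a) $P_1^x<P_1^{x-\gamma}$ on $(0,L)$;*

*(b) in every subinterval, the number of switches is at most $n$ plus the number of crossings;*

*(c) no arc is longer than $H$.*

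The proofs are in Appendices B and C. We can now state the main result.

**Theorem 1.** *Under Assumption 1, system (1) has at most one relay oscillation up to a time shift, and the following are equivalent:*

*(i) $K=D(T)$ for some finite $T$;*

*(ii) from every state in $K$, some safe trajectory converges to the origin;*

*(iii) there is no late relay oscillation.*

*If the relay oscillation is late, then no safe trajectory starting on it converges to the origin.*

*Proof.* Uniqueness follows from Lemma 3, since every periodic trajectory is recurrent. Clearly (i) implies (ii). Step 1 proves the last assertion, and hence that (ii) implies (iii). Steps 2–4 prove that (iii) implies (i).

*Step 1: a late oscillation cannot be stopped.* Let $x$ be late. Suppose that a safe trajectory $\gamma$ with $\gamma(0)=x(0)$ converges to the origin. By (F2), we may assume that $\gamma$ and its input vanish after some time $T$.

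Put $z=x-\gamma$ and $c_k=t_1^k$. Then $(-1)^\varphi z_{n+1}\ge0$, and $(-1)^kz_1(c_k)\ge0$ at every contact $c_k\ge0$. Let $t_0$ be the last time at which $z=0$. It exists because $z=x\neq0$ after $T$. Choose $j$ with $c_j\le t_0<c_{j+1}$. By (5),
$$\varphi(t_0+)\ge j+2. \tag{6}$$

After $t_0$, the component $z_1$ vanishes on no interval, since otherwise all of $z$ would vanish there. For $k>j$, the weighted $(-1)^kz_1$ is nonpositive at $\max\{t_0,c_{k-1}\}$, nonnegative at $c_k$, and not identically zero between them. Hence there is a time
$$r_k\in(\max\{t_0,c_{k-1}\},\,c_k)\quad\text{with}\quad(-1)^kz_2(r_k)>0.$$

Fix $N>j$ with $c_N>T$. Fix a time $t$ slightly after $c_N$ that is regular for $x$ and has $P_1^x(t)=N$. In the linear cascade for $(z_2,\dots,z_n)$, add $\eta(-1)^\varphi$ to the input and keep the zero state at $t_0$. For small $\eta>0$, the signs at $r_{j+1},\dots,r_N$ and at $t$ do not change, and Lemma 1(ii) applies.

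By (3) and (6), the phase $P_2$ of the perturbed solution starts at $\varphi(t_0+)\ge j+2$. It is nondecreasing and has the parity of $k$ near $r_k$. By induction, it is at least $k+2$ near $r_k$, so $P_2(t)\ge N+2$. But at time $t$ the signs are those of $x$. Therefore $P_2(t)=P_2^x(t)\le N+1$, a contradiction.

*Step 2: failure of (i) produces an oscillation.* Suppose that (i) fails. Choose $L_\nu\to\infty$ and safe trajectories $\gamma^\nu$ with $\gamma^\nu(0)\notin D(L_\nu)$. Let $x^\nu$ be given by Lemma 4, and pass to a subsequence whose levels converge to some $\lambda\ge1$.

Translate the pairs $(x^\nu,\gamma^\nu)$ by times whose distances to $0$ and $L_\nu$ tend to infinity, and consider all locally uniform limits of subsequences. These limits form a nonempty, compact, translation-invariant set. By Birkhoff's recurrence theorem, it contains a recurrent pair $(x,\gamma)$. After relabeling, $(x^\nu,\gamma^\nu)\to(x,\gamma)$. The trajectory $\gamma$ is safe.

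By (F3), the duration of a crossing is bounded below. Lemma 4(b) therefore bounds the number of switches per unit time. We may thus assume that $u^\nu\to u$ a.e., and $x$ is bang-bang at level $\lambda$. Property (b) passes to the limit, because switches can only be lost and alternating contacts converge to alternating contacts. By (b) and (c), every sufficiently long interval contains a contact.

By Assumption 1, all components of an equilibrium with $u\ne0$ have the strict sign of $u$. On the other hand, (a) gives $P_1^{x^\nu}<\varphi^\nu$, so $(x^\nu,u^\nu)$ has a sign change at every regular time. Hence $x$ is not at equilibrium on any arc.

On an arc, $\dot x$ is thus a nonzero solution of a linear cascade with zero input. Its last nonzero component never vanishes, so Lemma 1(ii) shows that $\dot y$ has locally finitely many zeros. Hence $x$ is taut. By Lemma 3(ii), it is a relay oscillation for $(\lambda U,\lambda Y)$.

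*Step 3: the limiting level is $\lambda=1$.* Suppose that $\lambda>1$. Let $Y_i$ be the range of $x_i$, which contains $0$ in its interior. We claim that $\gamma_i$ takes values in $Y_i$ for every $i\le n$.

This is clear for $i=1$. Assume it for some $i<n$, and consider the cascade formed by stages $i,\dots,n$. Then $(x_i,\dots,x_n)$ is a relay oscillation for $(\lambda U,Y_i)$.

By (F2), this cascade has a trajectory $\gamma^\eta$ with output $(1-\eta)\gamma_i$. For small $\eta>0$, its input lies in $\lambda U$, and it has no contacts. Its state is a continuous function of the state of $\gamma$, so it forms a recurrent pair with $(x_i,\dots,x_n)$. Lemma 3(i) and the monotonicity of $f_i$ show that $\gamma^\eta_{i+1}$ takes values in $Y_{i+1}$. Letting $\eta\to0$ proves the claim.

Now put $z=x-\gamma$. Its input has the strict sign of $u$, and the claim gives $(-1)^kz_i(t_i^k)\ge0$. We show by downward induction on $i$ that
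$$P_i^z(t_i^k-)\le k\quad\text{for all }k. \tag{7}$$
For $i=n$, this follows from $P_n^z\le\varphi$. For $i<n$, (4) and the induction hypothesis give $P_{i+1}^z(t_i^k-)\le k+1$. If $z_i(t_i^k)=0$, then (7) follows from (3). Otherwise, $P_i^z(t_i^k-)$ is at most $k+1$ and has the parity of $k$, which again gives (7).

By Lemma 2, it follows that $P_1^z\le k=P_1^x$ on an interval just before $t_1^k$. However, $\varphi-P_1$ depends only on the current signs, so Lemma 4(a) passes to the limit at almost every time. This is a contradiction, and $\lambda=1$.

*Step 4: the oscillation is late.* At a contact $c^\nu$ of $x^\nu$, the two phases in Lemma 4(a) have the same parity. Hence
$$\varphi^\nu(c^\nu+)\ge P_1^{x^\nu}(c^\nu+)+2. \tag{8}$$

Fix a window of $2n$ periods of $x$ whose endpoints are neither switches nor contacts. It contains $N=4n$ contacts and $N$ switches. Surround each of these times by a small interval, using one interval when a contact coincides with a switch. Choose the intervals disjoint, with regular endpoints at which $u^\nu\to u$. The intervals around contacts are chosen to contain no zero of $y$.

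For large $\nu$, each interval contains at least as many switches of $u^\nu$ as of $u$. Each contact of $x^\nu$ in the window lies in the interval of a contact of $x$ on the same wall. Suppose that $M$ of these $N$ intervals contain a contact of $x^\nu$. Then $x^\nu$ has at most $M-1$ crossings in the window, and by (b) at most $M-1+n$ switches. Thus at most $n-1$ contacts are missed, and there are at most $n-1$ extra switches.

Consequently, for each wall there is a contact $c$ whose interval $[s,t]$ contains a contact $c^\nu$ and no extra switch. The signs of $(x^\nu,u^\nu)$ and $(x,u)$ agree at $s$ and $t$. So $P_1^{x^\nu}$ and $P_1^x$ have the same increment on $[s,t]$, which is zero by Lemma 2. By (8),
$$\varphi(c+)-P_1^x(c)=\varphi(t)-P_1^x(t)=\varphi^\nu(t)-P_1^{x^\nu}(t)\ge2.$$
This is (5) at both walls, so (iii) fails. ∎

**Robustness perspective**: The obstruction in Theorem 1 disappears under any relaxation of both constraints.

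**Theorem 2.** *Under Assumption 1, for every $\lambda_0>1$ there is a finite $T$ such that $K\subseteq D_{\lambda_0}(T)$.*

*Proof.* Otherwise, in Step 2 we can choose $\gamma^\nu(0)\notin D_{\lambda_0}(L_\nu)$. The limiting level is then at least $\lambda_0$, which contradicts Step 3. ∎

**Remark 1.** Each $D(T)$ is closed. If the relay oscillation is late, the minimum time to stop safely therefore tends to infinity as the initial state approaches the orbit. No choice of Lyapunov function or gains in a QP such as those of [2], [3] can then give safe fixed-time convergence to the origin from all of $K$. By (F2), the same holds for convergence to a sufficiently small goal set around the origin from which the trajectory must remain safe.

## IV. Dependence on the Input and Output Constraints

In this section, we evaluate the test (5). We say that (1) is *fixed-time complete* if $K=D(T)$ for some finite $T$.

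**Corollary 1.** *Let Assumption 1 hold. If $n=2$, the system is fixed-time complete for all $U,Y$. If $n\ge4$, then for all $U,Y$ it fails to be fixed-time complete for the constraints $(U,\varepsilon Y)$ whenever $\varepsilon>0$ is sufficiently small.*

*Proof.* For $n=2$, (4) contradicts (5).

For $n\ge4$, put $\tau=\varepsilon^{1/n}$, $x_i=\tau^{n+1-i}X_i$ and $t=\tau s$. The output constraint becomes $X_1\in Y$, and the rescaled dynamics extend smoothly to $\tau=0$. There they read
$$X_i'=\partial_2f_i(0,0)X_{i+1}\quad(i<n),\qquad X_n'=f_n(0,u).$$
In this system, periodicity fixes the ratio of the two arc lengths. The periodic two-switch solutions form a family with two parameters, the time scale and an additive constant in $X_1$. The pair $(\max X_1,\min X_1)$ is a coordinate system on this family, so one member has range $Y$.

A relay oscillation solves $n+2$ equations, namely periodicity and the two wall conditions. The unknowns are the state at a switch and the two arc lengths. The equations are $C^1$ near the solution just found, since its extrema are unique.

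Consider a variation that satisfies the linearized periodicity equations. After subtracting a change of time scale, it leaves both arc lengths fixed. The variation of $X_1$ is then a periodic polynomial, hence a constant. The wall conditions exclude both remaining variations. The implicit function theorem thus gives relay oscillations for small $\tau$, and their extremal times converge as $\tau\to0$.

At $\tau=0$, the components $X_{n-1}$ and $X_{n-3}$ are even about the midpoint of each arc, so their extrema are at these midpoints. By (4), $t_{n-1}^k$ is the midpoint of arc $k+1$, and $t_{n-3}^k$ is a later midpoint. Hence (5) holds strictly, and it persists for small $\tau$. ∎

For linear plants, the dependence on the bounds can be described completely.

**Corollary 2.** *Consider the plant $\prod_{i=1}^n(s+\kappa_i)^{-1}$ with $n\ge2$ and $\kappa_i\ge0$, subject to $|u|\le u_{\max}$ and $|y|\le w$. Let $m$ be the number of indices with $\kappa_i=0$.*

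*(i) If $m\ge3$, it is never fixed-time complete.*

*(ii) If $m\le2$ and $n\le3$, it is always fixed-time complete.*

*(iii) If $m\le2$ and $n\ge4$, there is $\rho^*\in(0,\infty)$ such that it is fixed-time complete if and only if $u_{\max}/w<\rho^*$.*

*Proof.* By symmetry and uniqueness, a relay oscillation is the antiperiodic response to a square wave of some half-period $\ell$. Conversely, each such response is the relay oscillation for $w$ equal to its amplitude $A(\ell)u_{\max}$. The function $A$ is continuous, injective by uniqueness, and tends to zero with $\ell$. Hence it is increasing.

For half-period one, define the delay $\Delta(\kappa)=t_1^k-t_n^k$. After rescaling time, (5) reads $\Delta(\ell\kappa)\ge1$. The function $\Delta$ is continuous, with $\Delta(0)=(n-1)/2$. It is determined modulo $2$ by the transfer function, so by continuity it does not depend on the order of the stages.

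We have $\partial y/\partial\kappa_i=-g$, where $g$ is the antiperiodic solution of $\dot g=-\kappa_ig+y$. Apply Lemma 2 to the cascade with this extra stage. It shows that $\dot g>0$ and $\ddot y<0$ at a maximum of $y$. Differentiating the equation $\dot y=0$ there gives
$$\frac{\partial\Delta}{\partial\kappa_i}=\frac{\dot g}{\ddot y}<0.$$
This proves (ii). Placing the integrators next to the input gives $\Delta\ge(m-1)/2$, which proves (i).

In case (iii), $\Delta(\ell\kappa)$ decreases strictly in $\ell$ from $(n-1)/2>1$. To bound its limit, set poles to zero until there are exactly two integrators, which can only increase $\Delta$. Place these next to the input. As $\ell\to\infty$, the normalized output of each remaining stage converges uniformly to the output of the double integrator, whose delay is $1/2$. Hence the limit is at most $1/2$.

There is thus a unique $\ell^*$ with $\Delta(\ell^*\kappa)=1$, and (iii) holds with $\rho^*=1/A(\ell^*)$. ∎

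**Example**: Consider the stable plant $1/(s+1)^4$, with impulse response $t^3e^{-t}/6$. Since $0<\Delta<3/2$, the threshold is the only half-period at which $\dot y$ vanishes at the switches. With $q=-e^{-\ell}$, this condition is
$$\sum_{k\ge1}k^3q^k=\frac{q(1+4q+q^2)}{(1-q)^4}=0,$$
so $\ell^*=\ln(2+\sqrt3)$. Summing the step responses at a switch gives, for $\ell=\ell^*$,
$$A(\ell)=-1-2\sum_{k\ge1}q^k\Big(1+k\ell+\frac{k^2\ell^2}{2}+\frac{k^3\ell^3}{6}\Big)=\frac{\ell^2+2\sqrt3\,\ell-6}{6\sqrt3}.$$
Therefore $\rho^*\approx35.06$. If $u_{\max}/w<\rho^*$, one deadline serves every safe state. If $u_{\max}/w\ge\rho^*$, some safe states can never be brought to rest safely. Each $D(T)$ still grows with $u_{\max}$, as expected from [2], but $K$ acquires states that belong to none of these sets.

## V. Conclusion

For cascades satisfying Assumption 1, we characterized when the largest safe set is a domain of fixed-time convergence. The only obstruction is a late relay oscillation, and any relaxation of both constraints removes it. We also determined how the test depends on the bounds for linear plants in this class with symmetric constraints.

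The positive results use compactness and give no numerical value for the convergence time. It remains open to estimate this time, to realize it by continuous feedback, and to find the corresponding test for plants with zeros, complex poles or several inputs.

## Appendix A: Proof of Lemma 2

The output is periodic and takes both signs. Rolle's theorem for the weighted components shows successively that every $x_i$ takes both signs, so it has at least two zeros per period. Its phase gains $2$ per period, as $\varphi$ does, and jumps at every zero by (3). Hence $x_i$ has exactly two zeros per period, and $P_i^x$ has unit jumps there and no other jumps. By (3) again, $P_{i+1}^x$ does not jump at a zero of $x_i$. In particular, $x_1$ and $x_2$ have no common zero.

On each arc, $x_n$ solves a scalar autonomous equation, so $\dot x_n$ has a constant sign. Since $x_n$ is periodic and nonconstant, the signs on the two arcs are opposite. Since $f_n$ increases in $u$, they are the signs of $u$.

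The vector $(\dot x_1,\dots,\dot x_{n-1})$ solves a linear cascade with input $\dot x_n$, and the preceding argument applies to it. Each $\dot x_i$, $i<n$, has exactly two zeros per period. Near each of them, $\dot x_{i+1}$ has the sign that $\dot x_i$ takes after the zero. Thus each maximum of $x_i$ lies strictly inside a descent of $x_{i+1}$, and each minimum lies strictly inside an ascent. This gives (4).

Finally, just before $t_n^k$ the phase $P_n^x$ is $k-1$ or $k$. It has the parity of $k$, so it equals $k$. If $P_{i+1}^x(t_{i+1}^k)=k$ for all $k$, then (4) gives $P_i^x(t_i^k)\in\{k-1,k,k+1\}$. Parity again selects $k$. ∎

## Appendix B: Proof of Lemma 3

The contacts of $x$ are countable, and those of $\gamma$ form a null set. For almost every $\sigma$, the first component of $z=x-\gamma(\cdot+\sigma)$ therefore has the strict sign of the wall at every contact of $x$. Call such a shift *generic*.

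We claim that, for generic $\sigma$, the function $z_1$ cannot take three alternating signs between consecutive contacts of $x$. Suppose that it does, at three times inside such an interval. The output $y$ stays away from the walls on the compact interval spanned by these times. By recurrence, the same sign pattern then occurs in infinitely many distinct contact-free intervals as $t\to\infty$.

Every crossing contains at least one sign change of $z_1$. Hence the number of sign changes in $[0,t]$, minus the number of crossings, tends to infinity. Since $(-1)^\varphi z_{n+1}\ge0$, this contradicts Lemma 1(i) and tautness. The claim follows.

(i) Suppose that $\dot\gamma_1(t')>\dot y(t)$ in an upward crossing. For $\sigma=t'-t$, the function $z_1$ is positive just before $t$ and negative just after it. These two strict inequalities persist for a nearby generic $\sigma$. Also, $z_1<0$ near the start of the crossing. The pattern $-,+,-$ contradicts the claim. Downward crossings are treated in the same way.

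(ii) Apply the claim and (i) with $\gamma=x$. Suppose that two consecutive contacts lie on the upper wall. Take a time $t$ between them and a generic $\sigma$ with $y(t+\sigma)>y(t)$. This gives the forbidden pattern $+,-,+$. The lower wall is similar, so consecutive contacts lie on opposite walls.

By (i), any two points at the same height in upward crossings have the same velocity. In particular, $\dot y\ge0$ in such a crossing, as one sees by comparison with the first time that the height is reached. Since $\dot y$ has finitely many zeros there, $y$ is strictly increasing.

The inverse functions of any two upward crossings are continuous and have equal derivatives except at finitely many heights. So all upward crossings are translates of each other, and the same holds for downward crossings. Hence $y$ is periodic with two crossings per period. By (F2), $x$ and $u$ are periodic too. Tautness allows at most two switches per period, and Lemma 1(i) requires at least two. Thus $x$ is a relay oscillation.

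Finally, any two periodic trajectories form a recurrent pair, by simultaneous approximation of multiples of their periods. Applying (i) in both directions shows that any two relay oscillations have the same crossings, and hence coincide up to a time shift. ∎

## Appendix C: Proof of Lemma 4

By (F2) and (F3), $K\subseteq D_\Lambda(1)$ for some $\Lambda$, and the least level $\lambda$ is attained. It exceeds $1$ because $\gamma(0)\notin D(L)$. Neither $0$ nor $L$ is a contact of $x$. By (F3), $x$ is bounded independently of $L$ and $\gamma$.

*The costate.* Write $u=\lambda v$ with $v\in U$, and treat $\lambda$ as a constant state to be minimized. The maximum principle with state constraints [13, Ch. 9] gives a function $p$ of bounded variation and a nonnegative measure $\mu$, supported on the contacts, such that
$$dp_1=-a_1p_1\,dt-\operatorname{sgn}(y)\,d\mu,\qquad \dot p_i=-a_ip_i-b_{i-1}p_{i-1}\quad(2\le i\le n). \tag{9}$$
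Here $a_i=\partial_1f_i$ and $b_i=\partial_2f_i$ are evaluated along $x$. The input minimizes $p_nf_n(x_n,\cdot)$ over $\lambda U$ almost everywhere. It is therefore saturated, with the sign of $-p_n$, wherever $p_n\neq0$.

The function $p$ is not zero almost everywhere. Otherwise $\mu=0$, so the costate of $\lambda$ is constant. It vanishes at time $0$ and equals the cost multiplier, up to sign, at time $L$. All multipliers would then vanish, which the maximum principle excludes.

The output changes walls only finitely often. So $p_1e^{\int a_1}$ is piecewise monotone, with finitely many pieces. By induction in (9), $[0,L]$ splits into finitely many intervals, inside each of which every $p_i$ is positive, negative or identically zero. If $p_n$ vanishes on an interval, then so does $p$.

Let $(\alpha,\beta)$ be a maximal interval in which $p_n$ vanishes on no subinterval. There $x$ is bang-bang. The input of $z=x-\gamma$ has the strict sign of $u$, because $\lambda>1$. So $P^x:=P_1^x$ and $P^z:=P_1^z$ are defined on $(\alpha,\beta)$. Near a contact, both have the parity prescribed by the wall:
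$$(-1)^{P^x}=(-1)^{P^z}=\operatorname{sgn}y. \tag{10}$$

*The phase of the costate.* Where $p_i$ vanishes identically, assign to it its most recent sign in $(\alpha,\beta)$, or $+$ if it has had none. Put $Q_n=\varphi$. For $i<n$, put $Q_i=Q_{i+1}$ if $p_i$ and $p_{i+1}$ have the same sign, and $Q_i=Q_{i+1}-1$ otherwise. Then $p_i$ has sign $-(-1)^{Q_i}$, and $Q:=Q_1$ satisfies
$$\varphi-n+1\le Q\le\varphi. \tag{11}$$

Every jump of $Q_i$ is at most $+1$. This holds for $i=n$, and we proceed downward. If $Q_{i+1}$ does not increase at $r$, the assertion for $Q_i$ is immediate. If it increases by one, then $p_{i+1}$ leaves zero at $r$ with a new sign. By (9), $p_i$ has the opposite sign just after $r$. Hence
$$Q_i(r+)=Q_{i+1}(r-)\le Q_i(r-)+1.$$

If $Q$ increases at $r$, then $p_1$ changes sign, which by (9) requires a contact on the corresponding wall. We have shown:

(∗) *$Q$ can increase only by a step from $q-1$ to $q$, at a contact with $\operatorname{sgn}y=(-1)^q$.*

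At such a step, (10) shows that $P^z$ and $P^x$ have the parity of $q$. Both are nondecreasing. Consequently:

- the inequality $Q\le P^z$ propagates forward in time, since $P^z\ge q-1$ implies $P^z\ge q$ at the step;
- the inequality $P^x<Q$ propagates backward in time, since $P^x<q$ implies $P^x\le q-2$ at the step.

*The endpoints.* There are four cases.

1. If $\alpha=0$, then $z(0)=0$. By (3) and (11), $P^z=\varphi\ge Q$ just after $\alpha$.
2. If $\alpha>0$, then $p=0$ just before $\alpha$. By (9), the signs of $p_1,\dots,p_n$ alternate just after $\alpha$, so $Q=\varphi-n+1$. Also, $\alpha$ is a contact with $\operatorname{sgn}y=-\operatorname{sgn}p_1=(-1)^Q$. Both $P^x$ and $P^z$ are at least $\varphi-n=Q-1$, so (10) gives $P^x,P^z\ge Q$ just after $\alpha$.
3. If $\beta=L$, then $x(L)=0$. By (3) and (11), $P^x=\varphi-n<Q$ just before $\beta$.
4. If $\beta<L$, then $p=0$ just after $\beta$. By (9), all $p_i$ have the same sign just before $\beta$, so $Q=\varphi$. Also, $\beta$ is a contact with $\operatorname{sgn}y=\operatorname{sgn}p_1=-(-1)^Q$. Both $P^x$ and $P^z$ are at most $\varphi=Q$, so (10) gives $P^x,P^z<Q$ just before $\beta$.

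In every case, $Q\le P^z$ initially and $P^x<Q$ finally. Propagation gives
$$P^x<Q\le P^z\quad\text{on }(\alpha,\beta).$$
This contradicts the other inequality in case 2 and in case 4. Hence $(\alpha,\beta)=(0,L)$, the trajectory is bang-bang, and (a) holds.

If $Q$ gains $N\ge1$ on an interval, then (∗) gives $N$ contacts on alternating walls, and so at least $N-1$ crossings. By (11), $\varphi$ gains at most $n-1$ more than $Q$. This proves (b).

For (c), suppose that $x_{i+1}\ge\delta>0$ on an interval. Assumption 1 gives
$$\dot x_i\ge\frac{\delta}{a}-a\max\{x_i,0\}.$$
So $x_i$ exceeds $\delta/(2a^2)$ after a bounded time and stays above this value. Starting from $x_{n+1}\ge u_+$, we find that all components become positive on any sufficiently long positive arc. The required length is independent of $L$ and $\gamma$. But then $P^x=\varphi\ge P^z$, which contradicts (a). Negative arcs are treated in the same way. ∎
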